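# The Limit and the Rate of the Optimality Function in Controlled-Precision Mode-Switching Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper concerns the adaptive-precision algorithm of Wardi, Egerstedt, and Twu for optimal mode scheduling, for systems with $C^2$ data and bounded trajectories. The algorithm's optimality function, the most negative insertion gradient, is known to tend to zero along a subsequence, and its authors suspected that the full limit can fail. We confirm this with a $C^\infty$ example. We then show that a quadratic term of any positive weight in the Armijo test restores the full limit, provided that the grid tolerances are summable or are asymptotically negligible relative to the refinement threshold. In the latter case the values of the optimality function are square summable. This rate is exact: in a fixed state dimension, their magnitudes can stay above a positive multiple of any prescribed nonincreasing square-summable sequence. Under the same condition on the tolerances, square summability is also the exact rate for the best iterate of the original algorithm.**

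## I. Introduction

Consider the switched-mode system

$$\dot x=f(x,v),\qquad x(0)=x_0, \tag{1}$$

whose input takes values in a finite set $V$ of modes. A *schedule* $\sigma$ is an input $v_\sigma:[0,t_f)\to V$ that is constant on each of finitely many left-closed, right-open intervals partitioning $[0,t_f)$. The mode-scheduling problem is to minimize

$$J(\sigma)=\int_0^{t_f}L(x)\,dt. \tag{2}$$

*Assumption 1:* The functions $f(\cdot,v)$, $v\in V$, and $L$ are $C^2$. The state trajectories of all schedules, and their Euler approximations, lie in one bounded set.

The first part is the assumption of [1]. The second makes explicit the boundedness behind the uniform estimates of that paper, and it holds whenever $f$ has linear growth.

Gradient methods for this problem are based on the insertion gradient [4], the sensitivity of $J$ to a brief insertion of a mode. Its infimum over all times and modes, $D_\sigma\le0$, measures the largest pointwise violation of the maximum principle. The algorithms in [5], [6] optimize all switching times between successive insertions. Wardi and Egerstedt [2] avoided this inner problem by swapping modes on a set whose measure is an Armijo step size, and Wardi, Egerstedt, and Twu [1] made the method implementable with adaptive grids; see also [3]. The main result of [1] is that $\limsup_kD_{\sigma_k}=0$. It gives no rate, and its authors suspected that the full limit cannot be guaranteed.

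Other methods have been analyzed under different conditions or criteria. Caldwell and Murphey [7] use the same optimality function, with exact computations and nondegeneracy assumptions on the insertion gradient. The methods in [8]–[12] measure non-optimality by integrals over time. Such quantities, like the product of $D_\sigma$ with a set measure considered in [2], can be small while the insertion gradient is large on a short interval.

We study the algorithm of [1] with a term $-\gamma\lambda^2$ added to its Armijo test, where $\lambda$ is the step size. The case $\gamma=0$ is the original algorithm. Let $\delta_n$ be the bound on the grid's gap at precision level $n$, and let $\epsilon_{1,n}$ be the threshold on the computed value of $|D_\sigma|$ that triggers a refinement. Under Assumption 1 we prove the following.

1. Suppose that $\sum\delta_n<\infty$ or $\delta_n/\epsilon_{1,n}\to0$. If $\gamma>0$, then $\lim_kD_{\sigma_k}=0$. If $\gamma=0$, the pointwise violation still tends to zero in every $L^q$ norm with $q<\infty$ (Proposition 1).
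2. Suppose that $\delta_n/\epsilon_{1,n}\to0$. Then $\sum_k\min_{j\le k}D_{\sigma_j}^2<\infty$ for all $\gamma\geq0$, and $\sum_kD_{\sigma_k}^2<\infty$ for $\gamma>0$ (Proposition 1).
3. For $\gamma=0$ the full limit can fail, however the other parameters are chosen (Proposition 2 and the remark after it).
4. The rates in item 2 cannot be improved, even with two modes and a fixed state dimension (Proposition 3).

Several ingredients come from earlier work. Quadratic terms in line searches are classical [13]. The observation that a short step which exhausts the swapping set contracts $|D_\sigma|$ appears in [2, proof of Corollary 3]; Lemma 2 extends it to all steps and to inexact computations. For nonlinear programming, slow examples and asymptotic complexity bounds are given in [14]–[16]. Our slow example is in the spirit of Whitney's construction [18], and it confines the iterates to a narrow valley, a device also used in [20], [21].

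Section II fixes the notation and states the results that we cite. Section III analyzes the algorithm, Section IV constructs the two examples, and Section V concludes.

## II. Problem Formulation and Established Results

For a schedule $\sigma$, let $x_\sigma$ be the solution of (1), and let the costate $p_\sigma$ solve

$$\dot p=-\Big(\frac{\partial f}{\partial x}(x_\sigma,v_\sigma)\Big)^Tp-\nabla L(x_\sigma),\qquad p(t_f)=0. \tag{3}$$

For $s\in[0,t_f)$ and $w,w'\in V$, define

$$H_\sigma(s,w,w')=p_\sigma(s)^T\big(f(x_\sigma(s),w)-f(x_\sigma(s),w')\big). \tag{4}$$

The insertion gradient is $D_{\sigma,s,w}=H_\sigma(s,w,v_\sigma(s))$. Set $D_{\sigma,s}=\min_wD_{\sigma,s,w}$ and $D_\sigma=\inf_sD_{\sigma,s}$. We also use the nonnegative function

$$g_\sigma(s)=-D_{\sigma,s}=\max_wH_\sigma(s,v_\sigma(s),w),$$

whose supremum is $|D_\sigma|$. Lebesgue measure is denoted by $\mu$.

The result to be improved is the following. Our proofs do not use it.

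*Fact 1 (Proposition 2 in [1]):* Consider Algorithm 1, below, with $\gamma=0$. If it jams at $\sigma_k$, then $D_{\sigma_k}=0$. Otherwise $\limsup_kD_{\sigma_k}=0$. □

The next two facts are needed only in Example 2.

*Fact 2 (Assouad [19]):* There exist an integer $m'$, a constant $\Lambda$, and a map $A:\mathbb R\to\mathbb R^{m'}$ with $A(0)=0$, such that for all $x,y$,
$$\Lambda^{-1}|x-y|^{1/4}\le|A(x)-A(y)|\le\Lambda|x-y|^{1/4}.$$
□

*Fact 3 (Whitney [17]):* Let a value, a gradient, and a symmetric Hessian be prescribed at each point of a compact set $\Omega\subset\mathbb R^m$. Suppose that for $i=0,1,2$ the prescribed $i$th derivative at $r'$ differs from its Taylor expansion based at $r$ by $o(|r-r'|^{2-i})$, uniformly over $r,r'\in\Omega$. Then some function in $C^2(\mathbb R^m)$ has the prescribed data on $\Omega$. □

## III. Implementable Algorithm

A grid $0=t_0<\dots<t_M=t_f$ has *cells* $[t_j,t_{j+1})$, and its *gap* is the largest cell length. It is *left complete* for $\sigma$ if it contains all the switching times of $\sigma$. Fix $0<\alpha<\eta<1$, $\beta\in(0,1)$, and $\gamma\ge0$. Given a left-complete grid $\mathcal G^n$, we use the following approximations from [1].

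- The state, the costate, and the cost $J^n(\sigma)$ are computed by Euler's method, and the state and costate are held constant on each cell. This defines $H^n_\sigma$, $D^n_{\sigma,s,w}$, $D^n_{\sigma,s}$, and $D^n_\sigma$.
- $S^n_{\sigma,\eta}=\{s:D^n_{\sigma,s}\le\eta D^n_\sigma\}$. This set is a union of cells.
- For $0<\lambda\le\mu(S^n_{\sigma,\eta})$, the set $S^n(\lambda)$ is any subset of $S^n_{\sigma,\eta}$ of measure $\lambda$ that meets each cell in a segment $[t_j,t_j+h)$, possibly empty.
- The *trial schedule* $\sigma^n(\lambda)$ is obtained by replacing the mode on each such segment with a minimizer of $w\mapsto D^n_{\sigma,t_j,w}$.

Reference [1] requires left completeness throughout, but does not spell out the grid update. We use the minimal one: a trial schedule is integrated on the current grid with its new switching times adjoined, and this grid becomes the current one if the trial is accepted.

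*Lemma 1:* There is a constant $K>0$ with the following properties. Let $\sigma$ and $\sigma'$ differ on a set $S$ of measure $\lambda$, and let $\mathcal G^n$ be left complete for $\sigma$ with gap at most $\delta$. Then:

(i) $\|H_{\sigma'}-H_\sigma\|_\infty\le K\lambda$.

(ii) $\|H^n_\sigma-H_\sigma\|_\infty\le K\delta$ and $|J^n(\sigma)-J(\sigma)|\le K\delta$.

(iii) $\big|J(\sigma')-J(\sigma)-\int_SD_{\sigma,s,v_{\sigma'}(s)}\,ds\big|\le K\lambda^2$.

(iv) If $\sigma'=\sigma^n(\lambda)$, then $\big|[J^n(\sigma')-J^n(\sigma)]-[J(\sigma')-J(\sigma)]\big|\le K\lambda\delta$.

If $L$ is replaced by $eL$ with $e>0$, then $K$ can be replaced by $eK$.

*Proof:* After a cutoff, we may assume that $f$, $L$, and their first two derivatives are bounded. All the estimates below are uniform in the schedules and the grids.

Gronwall's inequality, applied to (1) and then to (3), gives (i). The mode is constant on each cell, so the local error of Euler's method is quadratic in the cell length. The discrete Gronwall inequality then gives (ii).

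Suppose next that $S=[s,s+h)$, and that a single mode $w_0$ is replaced there by $w$. The running cost on $S$ changes by $O(h^2)$, and the state at time $s+h$ changes by
$$h\big(f(x_\sigma(s),w)-f(x_\sigma(s),w_0)\big)+O(h^2).$$
The cost-to-go from time $s+h$ has a bounded Hessian, and its gradient at $x_\sigma(s+h)$ is $p_\sigma(s+h)$. Hence $J$ changes by $hD_{\sigma,s,w}+O(h^2)$.

A general $S$ splits into finitely many such intervals, which we change one at a time. By (i) and the Lipschitz continuity of $H_\sigma$ in $s$, an interval of length $h$ contributes the integral of $D_{\sigma,s,v_{\sigma'}(s)}$ over it, up to $O(h\lambda)$. Summation gives (iii).

For (iv), we likewise change one cell at a time, enlarging the grid as we go. It therefore suffices to treat $S=[t_j,t_j+h)$ with $t_j+h\le t_{j+1}$. The Euler cost of this cell changes by $O(h\delta)$, and the Euler state at $t_{j+1}$ changes by
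$$h\big(f(x_\sigma(t_j),w)-f(x_\sigma(t_j),w_0)\big)+O(h\delta).$$
The Euler cost-to-go has a bounded Hessian, by the discrete Gronwall inequality. Its gradients along the Euler trajectory satisfy
$$\pi_i=\pi_{i+1}+(t_{i+1}-t_i)\Big(\Big(\frac{\partial f}{\partial x}\Big)^T\pi_{i+1}+\nabla L\Big),\qquad\pi_M=0,$$
with the derivatives evaluated at the $i$th Euler state. This is a first-order scheme for (3), so $\pi_{j+1}=p_\sigma(t_j)+O(\delta)$. Thus $J^n$ changes by $hD_{\sigma,t_j,w}+O(h\delta)$, as does $J$.

The last assertion holds because $J$, $H_\sigma$, and their approximations are linear in $L$. ■

A trial is *accepted* if

$$J^n(\sigma^n(\lambda))-J^n(\sigma)\le\alpha\lambda D^n_\sigma-\gamma\lambda^2. \tag{5}$$

Let $j^n(\sigma)$ be the least integer $j\ge0$ for which $\lambda=\beta^j\mu(S^n_{\sigma,\eta})$ is accepted, or $\infty$ if there is none. The *tolerances* are positive sequences $\delta_n,\epsilon_{1,n},\epsilon_{2,n}$ decreasing to $0$, and a nonnegative sequence $M_n$ increasing to $\infty$.

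*Algorithm 1:*

*Step 0:* Choose $\sigma_0$, and set $k=0$ and $n=1$.

*Step 1:* Choose a grid $\mathcal G^n$ that is left complete for $\sigma_k$ and has gap less than $\delta_n$.

*Step 2:* If $|D^n_{\sigma_k}|<\epsilon_{1,n}$, increase $n$ by one and return to Step 1.

*Step 3:* If $\mu(S^n_{\sigma_k,\eta})<\epsilon_{2,n}$, increase $n$ by one and return to Step 1.

*Step 4:* If $j^n(\sigma_k)>M_n$, increase $n$ by one and return to Step 1.

*Step 5:* Set $\lambda_k=\beta^{j^n(\sigma_k)}\mu(S^n_{\sigma_k,\eta})$ and $\sigma_{k+1}=\sigma_k^n(\lambda_k)$. Update the grid, increase $k$ by one, and return to Step 2.

The algorithm *jams* at $\sigma_k$ if it never reaches Step 5 with that schedule. Otherwise, let $n(k)$ be the level at which it does so, and write
$$d_k=|D_{\sigma_k}|,\qquad\hat d_k=|D^{n(k)}_{\sigma_k}|.$$
By Lemma 1(ii), $|d_k-\hat d_k|\le K\delta_{n(k)}$. The sequence $d_k$ and the values of $J$ and $J^n$ are bounded.

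The next lemma shows that every step contracts $d_k$, up to errors proportional to the step size and the gap.

*Lemma 2:* A trial at $\sigma$ and level $n$ is accepted whenever

$$(K+\gamma)\lambda+2K\delta_n\le(\eta-\alpha)|D^n_\sigma|. \tag{6}$$

Moreover, with $B=(K+\gamma)/(\beta(\eta-\alpha))$, every completed iteration satisfies

$$J(\sigma_k)-J(\sigma_{k+1})\ge\lambda_k\big(\alpha\hat d_k+\gamma\lambda_k-K\delta_{n(k)}\big), \tag{7}$$

$$d_{k+1}\le\eta d_k+B\lambda_k+\frac{3K\delta_{n(k)}}{\eta-\alpha}. \tag{8}$$

*Proof:* By Lemma 1(ii)–(iv), the left side of (5) is at most $-\eta\lambda|D^n_\sigma|+K\lambda^2+2K\lambda\delta_n$. Hence (6) implies (5). Inequality (7) follows from (5) and Lemma 1(iv).

Write $n=n(k)$. By Lemma 1(i),(ii),

$$g_{\sigma_{k+1}}(s)\le\max_wH^n_{\sigma_k}\big(s,v_{\sigma_{k+1}}(s),w\big)+K\lambda_k+K\delta_n. \tag{9}$$

The maximum is zero where the mode was swapped, and it equals $|D^n_{\sigma_k,s}|$ elsewhere.

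If $j^n(\sigma_k)=0$, all of $S^n_{\sigma_k,\eta}$ was swapped, so the maximum is at most $\eta\hat d_k$. If $j^n(\sigma_k)>0$, the maximum is at most $\hat d_k$. In this case $\lambda_k/\beta$ was rejected, so (6) gives

$$(\eta-\alpha)\hat d_k<(K+\gamma)\lambda_k/\beta+2K\delta_n. \tag{10}$$

Write $\hat d_k=\eta\hat d_k+(1-\eta)\hat d_k$ and apply (10) to the second term. In both cases we obtain
$$d_{k+1}\le\eta\hat d_k+\Big(1+\frac{1-\eta}{\eta-\alpha}\Big)\Big(\frac{(K+\gamma)\lambda_k}{\beta}+2K\delta_n\Big).$$
The first factor in parentheses is at most $1/(\eta-\alpha)$, and $\hat d_k\le d_k+K\delta_n$. This proves (8). ■

We can now state the main result. Parts (i) and (ii) already contain Fact 1.

*Proposition 1:* Let Assumption 1 hold, and let $\gamma\ge0$.

(i) If Algorithm 1 jams at $\sigma_k$, then $D_{\sigma_k}=0$.

Suppose now that it computes an infinite sequence.

(ii) There is a constant $C$ such that, for every $\epsilon\in(0,1]$, every sufficiently late block of more than $C\epsilon^{-2}$ consecutive iterates contains one with $|D_{\sigma_k}|\le\epsilon$.

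(iii) Suppose that $\sum_n\delta_n<\infty$ or $\delta_n/\epsilon_{1,n}\to0$. Then $\|g_{\sigma_k}\|_{L^q}\to0$ for every $1\le q<\infty$. If $\gamma>0$, then
$$\lim_{k\to\infty}D_{\sigma_k}=0.$$

(iv) Suppose that $\delta_n/\epsilon_{1,n}\to0$. Then $\sum_k\min_{j\le k}D_{\sigma_j}^2<\infty$, and hence $\min_{j\le k}|D_{\sigma_j}|=o(k^{-1/2})$. If $\gamma>0$, then
$$\sum_{k=0}^\infty D_{\sigma_k}^2<\infty.$$

*Proof:* (i). Suppose that the algorithm jams at $\sigma$ with $d=|D_\sigma|>0$. Then $n\to\infty$ and $|D^n_\sigma|\to d$, so Step 2 is passed for all large $n$. For large $n$, the set $S^n_{\sigma,\eta}$ contains $\{g_\sigma\ge(1+\eta)d/2\}$. The latter set has positive measure because $g_\sigma$ is right continuous, so Step 3 is passed too. Finally, (6) bounds $j^n(\sigma)$ independently of large $n$, so Step 4 is eventually passed. This is a contradiction.

Before turning to the other parts, we make two observations. First, each iteration completed at level $n$ lowers $J^n$ by at least $\alpha\beta^{M_n}\epsilon_{1,n}\epsilon_{2,n}$. Hence each level contains finitely many iterations, and $n(k)\to\infty$.

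Second, call iteration $k$ *accurate* if
$$K\delta_{n(k)}\le\nu_0d_k,\qquad\nu_0:=\min\{\alpha/4,\ (1-\eta)(\eta-\alpha)/6\}.$$
With $\bar\eta=(1+\eta)/2$, Lemma 2 shows that accurate iterations satisfy

$$J(\sigma_k)-J(\sigma_{k+1})\ge\frac\alpha2\lambda_kd_k+\gamma\lambda_k^2,\qquad d_{k+1}\le\bar\eta d_k+B\lambda_k. \tag{11}$$

If $\delta_n/\epsilon_{1,n}\to0$, all iterations from some index $k_0$ on are accurate, because Step 2 ensures that $d_k\ge\epsilon_{1,n(k)}-K\delta_{n(k)}$.

(ii). Consider $\ell$ consecutive iterations with $d_k>\epsilon$, late enough that $K\delta_{n(k)}\le\nu_0\epsilon$. All of them are accurate. By the first inequality in (11), their step sizes sum to at most $2(\sup J-\inf J)/(\alpha\epsilon)$. Summing the second inequality gives
$$(1-\bar\eta)\ell\epsilon\le\sup_\sigma|D_\sigma|+\frac{2B(\sup J-\inf J)}{\alpha\epsilon},$$
which proves (ii).

(iii). We first show that

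$$\sum_k\big(\lambda_k\hat d_k+\gamma\lambda_k^2\big)<\infty. \tag{12}$$

If $\delta_n/\epsilon_{1,n}\to0$, this follows from (11), since $\hat d_k\le2d_k$ at accurate iterations. If $\sum\delta_n<\infty$, we sum (5) instead. The computed costs telescope within each level. When the level changes from $n(k)$ to $n(k+1)$, the two computed costs of $\sigma_{k+1}$ differ by at most $2K\delta_{n(k)}$. Each level is left only once, so (12) follows.

If $\gamma>0$, then (12) gives $\lambda_k\to0$. By (8), $\limsup d_k\le\eta\limsup d_k$, and therefore $d_k\to0$.

For general $\gamma\ge0$, fix $\epsilon\in(0,1]$, and let $l=l(k)$ be the first index $l\ge k$ with $d_l\le\epsilon$. It exists by (ii). For large $k$ we have $\hat d_i\ge\epsilon/2$ whenever $k\le i<l$, and so
$$\Delta_k:=\sum_{i=k}^{l-1}\lambda_i\le\frac2\epsilon\sum_{i\ge k}\lambda_i\hat d_i\to0.$$
The schedules $\sigma_k$ and $\sigma_l$ agree outside a set of measure at most $\Delta_k$. Where they agree, Lemma 1(i) gives $g_{\sigma_k}\le\epsilon+K\Delta_k$. The functions $g_{\sigma_k}$ are uniformly bounded, so $\limsup_k\|g_{\sigma_k}\|_{L^q}\le\epsilon t_f^{1/q}$. Now let $\epsilon\to0$.

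(iv). Put $m_k=\min_{j\le k}d_j$. For $k\ge k_0$, (11) gives
$$m_{k+1}d_{k+1}\le\bar\eta\,m_kd_k+B\lambda_kd_k.$$
Since $\sum\lambda_kd_k<\infty$, we get $\sum m_k^2\le\sum m_kd_k<\infty$. Monotonicity of $m_k$ then gives $km_k^2\to0$.

Finally, let $\gamma>0$. By (11) and the convexity of the square, $d_{k+1}^2\le\bar\eta d_k^2+B^2\lambda_k^2/(1-\bar\eta)$. Summing, and using the first inequality in (11), we obtain
$$\sum_{k\ge k_0}d_k^2\le\frac{2d_{k_0}^2}{1-\eta}+\frac{4B^2\big(J(\sigma_{k_0})-\inf J\big)}{\gamma(1-\eta)^2}.$$
■

The conditions in (iii) and (iv) restrict only the tolerances, which the user chooses. For instance, $\delta_n=4^{-n}$ and $\epsilon_{1,n}=2^{-n}$ satisfy all of them for every problem. For convex problems the quadratic term is not needed.

*Corollary 1:* Suppose that $f(x,v)=A_0x+b(v)$, that $L$ is $C^2$ and convex, and that $\delta_n/\epsilon_{1,n}\to0$. Then for every $\gamma\ge0$, every infinite run satisfies $\sum_kD_{\sigma_k}^2<\infty$ and $J(\sigma_k)-\inf J=O(1/k)$.

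*Proof:* For linear dynamics, the expression inside the absolute value in Lemma 1(iii) equals
$$R=\int_0^{t_f}\big[L(x_{\sigma'})-L(x_\sigma)-\nabla L(x_\sigma)^T(x_{\sigma'}-x_\sigma)\big]dt\ge0.$$
In particular, $J(\sigma_k)-\inf J\le t_fd_k$. For a convex $C^2$ function on a bounded set, $|\nabla L(x_{\sigma'})-\nabla L(x_\sigma)|^2$ is at most a constant times the integrand. Hence (3) and (4) give $\|H_{\sigma'}-H_\sigma\|_\infty^2\le CR$.

At an accurate iteration $J$ decreases, so $R\le\lambda_kd_k$. We may therefore replace $K\lambda_k$ in (9) by $\sqrt{C\lambda_kd_k}$. If the full step is rejected, (10) also gives $d_k\le2B\lambda_k$. In either case $d_{k+1}\le\bar\eta d_k+C'\sqrt{\lambda_kd_k}$ for a constant $C'$, and (11) yields
$$d_{k+1}^2\le\bar\eta d_k^2+C''\big(J(\sigma_k)-J(\sigma_{k+1})\big).$$
Thus $Y_k=d_k^2+C''(J(\sigma_k)-\inf J)$ satisfies $Y_k-Y_{k+1}\ge(1-\bar\eta)d_k^2$ for $k\ge k_0$. This proves summability. Since $Y_k=O(d_k)$, it also gives $Y_k-Y_{k+1}\ge cY_k^2$ for some $c>0$, whence $Y_k=O(1/k)$. ■

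## IV. Worst-Case Examples

In this section $V=\{0,1\}$, and $\delta_n\le\kappa\epsilon_{1,n}$ for some constant $\kappa$. This includes all tolerances allowed in Proposition 1(iv). The examples apply to *every run*, that is, to every choice of the grids and of the sets $S^n(\lambda)$.

With the switching function $\psi(s)=H_\sigma(s,1,0)$, we have $g_\sigma=\max\{\psi,0\}$ where $v_\sigma=1$, and $g_\sigma=\max\{-\psi,0\}$ where $v_\sigma=0$. The next lemma reduces the analysis to exact quantities.

*Lemma 3:* Fix a problem satisfying Assumption 1 and a number $\nu\in(0,\eta)$, and put $\eta_\pm=\eta\pm\nu$. There is $e>0$ such that, when Algorithm 1 is run with the cost $eL$, the following statements hold whenever Step 2 is passed.

(i) $\{g_\sigma\ge\eta_+|D_\sigma|\}\subset S^n_{\sigma,\eta}\subset\{g_\sigma\ge\eta_-|D_\sigma|\}$.

(ii) If $\gamma=0$, every trial that lowers $J$ by at least $(\alpha+\nu)\lambda|D_\sigma|$ is accepted.

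*Proof:* Step 2 and Lemma 1 give $\delta_n\le\kappa(|D_\sigma|+eK\delta_n)$. For small $e$ this implies $eK\delta_n\le\nu|D_\sigma|/2$. Now (i) follows from Lemma 1(ii), and (ii) from Lemma 1(ii),(iv). ■

Both statements are unchanged when $J$ and $D$ are divided by $e$. We therefore calculate with $L$, and apply the factor $e$ at the end.

### Example 1: Failure of the full limit

The idea is that a long step with a very small descent can be accepted, and can turn a short interval into a large violation.

*Proposition 2:* Let $\gamma=0$. Fix $\alpha,\beta,\eta$, and tolerances with $\sup_n\delta_n/\epsilon_{1,n}<\infty$. There exist a two-mode problem in $\mathbb R^4$ with $C^\infty$ data satisfying Assumption 1, a schedule $\sigma_0$, and $e>0$, such that every run from $\sigma_0$ is infinite and
$$D_{\sigma_{3i+1}}=-e,\qquad i=0,1,\dots$$

*Proof:* Put $\vartheta=\sqrt\eta$. Choose $\nu\in(0,\eta)$ so small that $\eta_+\le\vartheta$, $\vartheta\eta_+<\eta_-$, and $\alpha+\nu\le1$. Take smooth functions as follows.

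- $b_1(s)=s$ on $[0,1]$, $b_1\ge0$ on $[0,2]$, and $b_1=0$ for $s\ge2$.
- $0\le b_2\le1$, with support in $[2.25,3.75]$, and $b_2=1$ on $P=[2.5,3.5)$.
- $0\le b_3\le1$, with support in $(4,5)$, and $b_3=1$ on $[4.25,4.75]$.
- $b_4$ has support in $(5,6)$ and integral $1$.
- $0\le\omega\le1$, with support in $[-\frac12,\frac12]$, and $\omega(0)=1$.
- $\chi(y)=0$ for $y\le\frac12$, and $\chi(y)=1$ for $y\ge1$.
- $\phi=1$ near $I=[\eta_-^2/2,\eta_+^2/2]$, and the functions $\phi_j(y)=\phi(\vartheta^{-2j}y)$, $j\ge0$, have disjoint compact supports. This is possible because $\vartheta\eta_+<\eta_-$.

Let $E_j=2^{-j^2}$ and $c_j=2^{-j^3}\eta_-/100$, and let $\omega_j(t)=\omega(4(t-4.5)/E_j)$. For $y=(y_1,y_2)$, define
$$\Phi(y)=\sum_{j\ge0}\phi_j(y_1)\Big[E_j+c_j\big(\vartheta^{-j-1}y_1-(-1)^jy_2\big)\Big],$$
$$\Psi(t,y)=\chi(y_2)b_3(t)-\sum_{j\text{ even}}c_j\phi_j(y_1)\omega_j(t).$$
These functions are $C^\infty$, since the series of derivatives of any order converge locally uniformly.

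Let $t_f=6$, start from the origin, and set
$$\dot t=1,\quad\dot y_1=b_1(t)v,\quad\dot y_2=b_2(t)v,\quad\dot z=\Psi(t,y)v,\qquad L=b_4(t)\big(z+\Phi(y)\big).$$
Assumption 1 holds. With $y$ denoting the terminal value, which is attained by time $4$,
$$J=\Phi(y)+\int_4^5\Psi(s,y)v(s)\,ds.$$

Say that a schedule is of *type $j$* if:

- $v=1$ on $[0,\eta_-\vartheta^j)$, and $v=0$ on $[\eta_+\vartheta^j,2)$;
- on $P$, $v=0$ for even $j$ and $v=1$ for odd $j$.

Call it *clean* if $v=0$ on $[4,5)$.

For a schedule of type $j$ we have $y_1\in\vartheta^{2j}I$. Also $y_2\le\frac12$ for even $j$, and $1\le y_2\le\frac32$ for odd $j$. Hence $|\Phi(y)-E_j|\le2c_j$ and $\partial\Psi/\partial y=0$. The switching function is therefore
$$\psi=c_j\vartheta^{-j-1}b_1-(-1)^jc_jb_2+\begin{cases}-c_j\omega_j,&j\text{ even},\\ b_3,&j\text{ odd}.\end{cases}$$
On $[0,2)$, $g_\sigma(s)$ equals $c_j\vartheta^{-j-1}s\le c_j$ where $v=1$, and vanishes where $v=0$. On $[2,4)$ we have $g_\sigma\le c_j$, with equality on $P$.

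*Step from a clean schedule of type $j$.* On $[4,5)$, $g_\sigma$ equals $c_j\omega_j$ for even $j$ and vanishes for odd $j$. Thus $|D_\sigma|=c_j$. By Lemma 3(i), the full step flips all of $P$. On $[0,2)$ it flips only points with $v=1$: all those with $s\ge\eta_+\vartheta^{j+1}$, and none with $s<\eta_-\vartheta^{j+1}$. The result is of type $j+1$.

For odd $j$ the result is clean. For even $j$ it has $v=1$ on a set $Z\subset[4.25,4.75]$ with $0<\mu(Z)\le E_j/4$, and $v=0$ on the rest of $[4,5)$. In both cases the cost drops by at least
$$E_j-E_{j+1}-E_j/4-4c_j\ge E_j/4-4c_j\ge21c_j\ge\lambda|D_\sigma|.$$
By Lemma 3(ii), the full step is accepted.

*Step from the schedule containing $Z$.* Here $g_\sigma=1$ on $Z$, and $g_\sigma\le c_{j+1}<\eta_-$ elsewhere. Hence $|D_\sigma|=1$ and $S^n_{\sigma,\eta}=Z$. The full step lowers $J$ by $\mu(Z)$, so it is accepted. The result is clean and of type $j+1$.

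Start with $v=1$ on $[0,\eta)$ and $v=0$ elsewhere, which is clean and of type $0$. None of the schedules above is stationary, so Proposition 1(i) excludes jamming. The pattern repeats every three iterations, with $|D_{\sigma_{3i+1}}|=1$ before scaling by $e$. ■

*Remark:* Step 1 allows arbitrarily fine grids. For arbitrary tolerances, Proposition 2 applied with $\min\{\delta_n,\epsilon_{1,n}\}$ in place of $\delta_n$ therefore still produces runs in which the full limit fails.

### Example 2: Sharpness of the rate

We first construct a function with a long, narrow valley in a bounded region. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ denote inequalities up to positive constants that do not depend on the point or on the iteration.

*Lemma 4:* There is an integer $m$ with the following property. Let $\rho:[0,\infty)\to(0,\infty)$ be smooth and nonincreasing, with $\int\rho^4<\infty$ and $|\rho^{(i)}|\le C_i\rho$ for all $i\ge1$. Put $\theta(u)=\int_u^\infty\rho^4$. Then there exist a smooth curve $\Gamma(u)\in\mathbb R^m$ tending to $0$ as $u\to\infty$, constants $c_0,c_1,c_2>0$, and a compactly supported $F\in C^2(\mathbb R^m)$ with $\|\nabla^2F\|\le1$, such that:

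(i) The tube
$$T=\{\Gamma(u)+\xi:\ u>2,\ \xi\perp\Gamma'(u),\ |\xi|<c_1\rho(u)\}$$
is open. Each $r\in T$ has a unique representation of this form, and $u$ is a smooth function of $r$ with $|\nabla u|\lesssim1/\rho(u)$.

(ii) On $T$, $F=c_0\big(\theta(u)+\rho(u)|\xi|^2\big)$ and $|\nabla F|\asymp\rho(u)^3+\rho(u)|\xi|$.

(iii) If $u\ge3$ and $|\xi|\le c_1\rho(u)/2$, then the ball of radius $c_2\rho(u)$ about $r$ lies in $T$, and $u$ varies by at most $1$ on it.

*Proof:* Note that $\rho(u)\to0$, and that $\rho(u)\asymp\rho(u')$ for $|u-u'|\le2$. Take $A$ from Fact 2, and let $Z$ be the convolution of $A\circ\theta$ with a mollifier supported in $[-h,h]$, where $h<1$. With $m=m'+2$, define
$$\Gamma(u)=\big(\rho(u)\cos u,\ \rho(u)\sin u,\ Z(u)\big),\qquad u\ge1.$$

We have $|Z(u)-A(\theta(u))|\le Ch^{1/4}\rho(u)$, with $C$ independent of $h$. If $|u-u'|\ge1$, then $|\theta(u)-\theta(u')|^{1/4}\gtrsim\rho(u)+\rho(u')$. Hence we can fix $h$ so small that

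$$|\Gamma(u)-\Gamma(u')|\gtrsim|\theta(u)-\theta(u')|^{1/4}\gtrsim\rho(u)+\rho(u'),\qquad|u-u'|\ge1. \tag{13}$$

The first two coordinates give $|\Gamma|\ge\rho$, $|\Gamma'|\ge\rho$, and

$$|\Gamma(u)-\Gamma(u')|\ge\rho(u)|u-u'|/2,\qquad|u-u'|\le1. \tag{14}$$

Differentiating the mollifier, after subtracting the constant $A(\theta(u))$, gives $|\Gamma^{(i)}|\lesssim\rho$ for each $i\ge1$.

*The tube.* Let $T_c$ be defined like $T$, but with $u>1$ and $|\xi|<c\rho(u)$, where $c<1$ is small. Suppose that $\Gamma(u)+\xi=\Gamma(u')+\xi'$ are two representations of a point. Then $|u-u'|<1$ by (13). Put $\Delta=\Gamma(u')-\Gamma(u)=\xi-\xi'$. Orthogonality and Taylor's formula give
$$|\Delta|^2=\xi\cdot\Delta-\xi'\cdot\Delta\lesssim c\,\rho(u)^2|u-u'|^2.$$
For small $c$, (14) forces $u=u'$.

The implicit function theorem, applied to $(r-\Gamma(u))\cdot\Gamma'(u)=0$, shows that $T_c$ is open and that
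$$\nabla u=\frac{\Gamma'}{|\Gamma'|^2-\xi\cdot\Gamma''},\qquad|\nabla u|\asymp\rho^{-1},\qquad\nabla|\xi|^2=2\xi.$$
Further differentiation gives $\|\nabla^iu\|\lesssim\rho^{-i}$ and $\|\nabla^i\xi\|\lesssim\rho^{1-i}$ for $i=1,2,3$.

Now start at a point with $u\ge2$ and $|\xi|\le c\rho/2$, and move along a segment of length at most $c'\rho$. By the gradient bounds, $u$ and $|\xi|/\rho$ change by $O(c')$. For small $c'$ the segment therefore stays in $T_c$. Setting $c_1=c/2$, and applying the same argument with $c_1$ in place of $c$, we obtain (i) and (iii).

*The function.* On $T_c$, put $F_0=\theta(u)+\rho(u)|\xi|^2$. Then $\|\nabla^iF_0\|\lesssim\rho^{3-i}$ for $i=1,2,3$, and
$$\nabla F_0=\big(-\rho^4+\rho'|\xi|^2\big)\nabla u+2\rho\xi.$$
The two terms are orthogonal and $\rho'\le0$. Hence $|\nabla F_0|\asymp\rho^3+\rho|\xi|$.

Let $\Omega$ consist of the origin and the points with $u\ge2$ and $|\xi|\le c_1\rho$. This set is compact. Prescribe zero data at the origin, and the value, gradient, and Hessian of $F_0$ at its other points. These data are continuous on $\Omega$. We claim that the remainders in Fact 3 are $O(|r-r'|^{3-i})$. By continuity it suffices to consider $r,r'\ne0$, with parameters $u,u'$.

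If $|r-r'|\le c'\max\{\rho(u),\rho(u')\}$, the segment between the two points lies in $T_c$, where $\nabla^3F_0$ is bounded. The claim then follows from Taylor's formula.

Otherwise $\rho(u)+\rho(u')\lesssim|r-r'|$. In this case $|\theta(u)-\theta(u')|\lesssim|r-r'|^4$, by (13) if $|u-u'|\ge1$ and by the definition of $\theta$ if not. Thus $|F_0(r)-F_0(r')|\lesssim|r-r'|^3$, and $\|\nabla^iF_0\|\lesssim|r-r'|^{3-i}$ at both points for $i=1,2$. Bounding each term of the remainders separately proves the claim.

Fact 3 now gives a $C^2$ extension. Multiply it by a cutoff equal to $1$ near $\Omega$, and by a constant $c_0$ small enough that the Hessian has norm at most $1$. The result is $F$. ■

We next make the switching times of a schedule follow this valley.

*Proposition 3:* There is an integer $N$ with the following property. Fix $\alpha,\beta,\eta$, any $\gamma\ge0$, and tolerances with $\sup_n\delta_n/\epsilon_{1,n}<\infty$. Let $a_0\ge a_1\ge\dots>0$ satisfy $\sum a_k^2<\infty$. Then there exist a two-mode problem in $\mathbb R^N$ satisfying Assumption 1, a schedule $\sigma_0$, and $c>0$, such that every run from $\sigma_0$ is infinite and
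$$|D_{\sigma_k}|\ge c\,a_k,\qquad k=0,1,\dots$$

*Proof:* The proof has four parts.

*1) Choice of $\rho$.* Let $a(s)=a_k$ on $(k,k+1]$, and define
$$\bar a(\tau)=\int_0^\infty\frac{a(\tau x)}{(1+x)^2}\,dx=\int_0^\infty\frac{\tau\,a(s)}{(\tau+s)^2}\,ds.$$
The first formula shows that $\bar a$ is nonincreasing and that $\bar a\ge a/2$. With Minkowski's inequality, it also shows that $\bar a\in L^2$. The second formula shows that $\tau\bar a(\tau)$ is nondecreasing, and that $\bar a$ is smooth with $|\bar a^{(i)}|\lesssim\tau^{-i}\bar a$ for each $i$.

Solve $\tau'(u)=\bar a(\tau)^{-2/3}$ with $\tau(0)=1$, and put $\rho(u)=\bar a(\tau(u))^{1/3}$. Since $\bar a(\tau)\gtrsim1/\tau$ for $\tau\ge1$, we have $\tau'\lesssim\tau^{2/3}$. Hence the solution is global, $\tau'/\tau$ is bounded, and the chain rule gives $|\rho^{(i)}|\le C_i\rho$. Moreover, $\tau'=\rho^{-2}$ and $\int\rho^4du=\int_1^\infty\bar a^2d\tau<\infty$. Apply Lemma 4 to this $\rho$.

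*2) The system.* Let $N=m+2$, $t_f=4m+1$, and $s_i=4i-2$ for $i=1,\dots,m$. Take smooth functions $0\le b_i\le1$, supported in $(s_i-2,s_i+2)$ and equal to $1$ on $I_i=[s_i-1,s_i+1]$. Let $b_0$ be smooth, supported in $(4m,4m+1)$, with integral $1$. Set
$$\dot t=1,\qquad\dot r_i=b_i(t)v,\qquad\dot z=\sum_{i=1}^mb_i(t)(t-s_i)v,\qquad L=b_0(t)\Big(z-\frac{|r|^2}2+F(r)\Big).$$
Let $v^0$ equal $1$ on the intervals $[s_i-2,s_i)$ and $0$ elsewhere. Take $t(0)=0$, and choose $r(0)$ and $z(0)$ so that $r$ and $z$ end at $0$ under $v^0$. Assumption 1 holds.

From now on $r$ and $z$ denote terminal values. Then $J=Q+F(r)$, where $Q=z-|r|^2/2$, and
$$\psi(s)=\sum_{i=1}^mb_i(s)(s-\zeta_i),\qquad\zeta_i=s_i+r_i-\partial_iF(r).$$

Call a schedule *regular* if $v=v^0$ outside $\bigcup I_i$ and $|\zeta_i-s_i|<1$ for all $i$. For a regular schedule, let $E_i$ be the subset of $I_i$ where $v(s)\ne\mathbf 1_{\{s<\zeta_i\}}$. Then $g_\sigma(s)=|s-\zeta_i|$ on $E_i$, and $g_\sigma=0$ outside $\bigcup E_i$. Direct integration gives
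$$\partial_iF(r)=\int_{E_i}\operatorname{sign}(s-\zeta_i)\,ds,\qquad Q=\sum_i\int_{E_i}|s-\zeta_i|\,ds-\frac{|\nabla F(r)|^2}2.$$
Write $d=|D_\sigma|$. The parts of $E_i$ on the two sides of $\zeta_i$ have measures $\ell_i^\pm\le d$, and
$$\frac{(\ell_i^+)^2+(\ell_i^-)^2}2\le\int_{E_i}|s-\zeta_i|\,ds\le d^2.$$
Apply Lemma 3 with $\nu=\eta/2$. Every swapped set then lies in $\bigcup E_i$, and its measure $\lambda$ is at most $\sum(\ell_i^++\ell_i^-)$. Consequently,

$$0\le Q\le md^2,\qquad|\nabla F(r)|\le\sqrt m\,d,\qquad\lambda\le2md,\qquad\lambda^2\le4m\big(Q+|\nabla F(r)|^2\big). \tag{15}$$

The step moves $r$ by at most $\lambda$. Since $\|\nabla^2F\|\le1$, the cost is concave in $(r,z)$ and lies below its linearization. By Lemma 3(i), every step from a regular schedule therefore satisfies

$$J(\sigma_k)-J(\sigma_{k+1})\ge\frac\eta2\lambda_kd_k\ge\frac\eta{4m}\lambda_k^2. \tag{16}$$

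*3) The iterates stay in the valley.* Fix a large integer $u_0$; the constants in this part do not depend on it. Let $\sigma_0$ equal $\mathbf 1_{\{s<s_i+\Gamma_i(u_0)\}}$ on $I_i$, and $v^0$ elsewhere. It has $r=\Gamma(u_0)$ and $Q=0$.

We claim that every $\sigma_k$ is regular, that its terminal value $r^k=\Gamma(u_k)+\xi_k$ lies in $T$ with $u_k\ge u_0$, and that, with $\rho_k=\rho(u_k)$,

$$0\le W_k:=J(\sigma_k)-c_0\theta(u_k)=Q_k+c_0\rho_k|\xi_k|^2\le\rho_k^{9/2}. \tag{17}$$

The condition $|\zeta_i-s_i|<1$ holds automatically at points of $T$ with large $u$, because $r$ and $\nabla F(r)$ are small there. The claim is thus true for $k=0$.

Suppose that it holds for $k$. By (15), (17), and Lemma 4(ii), we have $|\xi_k|\lesssim\rho_k^{7/4}$ and $\lambda_k\lesssim\rho_k^2$. By Lemma 4(iii), the segment from $r^k$ to $r^{k+1}$ lies in $T$. Hence $\sigma_{k+1}$ is regular, and Lemma 4(i) gives

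$$|u_{k+1}-u_k|\lesssim\rho_k,\qquad|\theta(u_{k+1})-\theta(u_k)|+|\rho_{k+1}^{9/2}-\rho_k^{9/2}|\lesssim\rho_k^3\lambda_k. \tag{18}$$

Put $Y_k=W_k-\rho_k^{9/2}\le0$. By (16) and (18), there is a constant $C$ such that
$$Y_{k+1}\le Y_k+\lambda_k\big(C\rho_k^3-\eta d_k/2\big).$$
If $d_k\ge2C\rho_k^3/\eta$, then $Y_{k+1}\le0$. Otherwise (15) and Lemma 4(ii) give $Q_k\lesssim\rho_k^6$, $|\xi_k|\lesssim\rho_k^2$, and $\lambda_k\lesssim\rho_k^3$. Then $Y_{k+1}\le C'\rho_k^5-\rho_k^{9/2}$, which is negative when $u_0$ is large.

Finally, $c_0\theta(u_{k+1})\le J(\sigma_{k+1})\le J(\sigma_0)=c_0\theta(u_0)$, so $u_{k+1}\ge u_0$. This proves the claim.

By (15) and Lemma 4(ii),

$$d_k\gtrsim\rho_k^3>0. \tag{19}$$

In particular, the algorithm never jams.

*4) The progress is slow.* Put $P_k=c_0\theta(u_k)-W_k=2c_0\theta(u_k)-J(\sigma_k)$. By (16) and (18),

$$P_k-P_{k+1}\le C\rho_k^3\lambda_k-\frac\eta{4m}\lambda_k^2\lesssim\rho_k^6. \tag{20}$$

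For each integer $i\ge u_0$, let $k_i$ be the first index with $u_k\ge i$, or $\infty$ if there is none. If $k_i$ is finite, (18) gives $u_{k_i}\le i+\frac14$. For $k_i\le k<k_{i+1}$ we have $u_k<i+1$ and
$$c_0\theta(u_k)\le J(\sigma_{k_i})\le c_0\theta(i)+\rho(i)^{9/2}<c_0\theta(i-1).$$
Thus $u_k>i-1$, and $\rho_k\asymp\rho(i)$. If $k_{i+1}$ is finite, (17) gives
$$P_{k_i}-P_{k_{i+1}}\ge c_0\big(\theta(i+\tfrac14)-\theta(i+1)\big)-\rho(i)^{9/2}\gtrsim\rho(i)^4.$$
Comparison with (20) yields $k_{i+1}-k_i\gtrsim\rho(i)^{-2}$.

Now let $k_i\le k<k_{i+1}$. Summing the last estimate gives
$$k\gtrsim\int_{u_0}^i\rho^{-2}=\tau(i)-\tau(u_0).$$
Hence $\tau(i)\le C_*(k+1)$ for a constant $C_*\ge1$. By (19) and the properties of $\bar a$,
$$d_k\gtrsim\rho(i)^3=\bar a(\tau(i))\ge\bar a\big(C_*(k+1)\big)\ge\frac{\bar a(k+1)}{C_*}\ge\frac{a_k}{2C_*}.$$
Scaling by $e$ completes the proof. ■

Propositions 1(iv) and 3 determine the worst-case rate. Suppose that $\delta_n/\epsilon_{1,n}\to0$, and let $(a_k)$ be positive and nonincreasing. For every $\gamma\ge0$, a run with $\inf_k|D_{\sigma_k}|/a_k>0$ exists, on some problem satisfying Assumption 1, if and only if $\sum a_k^2<\infty$. In particular, taking $a_k=(k+2)^{-1/2}/\log(k+2)$ gives a single problem on which $\sum_k|D_{\sigma_k}|^q=\infty$ for every $0<q<2$.

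## V. Conclusions

The subsequential convergence in [1] cannot be strengthened to a full limit for the original algorithm, because its Armijo test can accept long steps with negligible descent. A quadratic term of any positive weight excludes such steps in the limit. When the grid tolerances are asymptotically negligible relative to the refinement threshold, the optimality function is then square summable, and this is the exact worst-case rate under Assumption 1. The examples use $C^\infty$ and $C^2$ data, respectively. We do not know whether the original algorithm has the full limit for real-analytic data, or whether a better rate holds for such data.
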